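# Playing Against the Past with Long Memory: Tower Bounds for Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the scheme that plays, in each context of length $k$, a Bayes response to the letters previously seen in that context. No perturbation is used and no continuity is assumed. Although each order $k$ may be defeated by some individual sequence, no sequence defeats all orders. For every bounded loss on a finite alphabet, the regret at order $k$ is essentially bounded by a constant times the further gain available at an order exponential in $k$. Hence some order below $K$ has regret $O(1/\log^*K)$. For binary prediction this rate is exact to within a factor of two. The range of orders needed to guarantee regret $\epsilon$ is therefore a tower of twos of height $\Theta(1/\epsilon)$. Against machines with a large fixed number of states, the height is $\Theta(\log(1/\epsilon))$.**

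***Index Terms*—Sequential compound decision problem, Bayes response, follow the leader, Markovian machines, individual sequences, iterated logarithm.**

## I. Introduction

An observer chooses a strategy $b_t$, sees a letter $x_t$, and pays $l(b_t,x_t)$. The simplest policy is to choose a strategy that would have been best for the data so far. This is known as play against the past, fictitious play, or following the leader. Its Markovian version of order $k$ keeps a separate record for each value of the preceding $k$ letters.

Merhav and Feder [16] showed that for large $k$ this scheme is nearly as good as any given finite-state machine (FSM), on every individual sequence. Their guarantee requires a Lipschitz condition on the loss of the Bayes response (Assumption A there). As they point out, the condition fails for the basic problem of predicting bits. Indeed, any deterministic predictor is defeated by the sequence that contradicts it [5].

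Earlier work meets this difficulty in three ways. One is to change the scheme by perturbation or smoothing [3], [8], [12]. Another is to restrict the loss, through continuity of the Bayes response [10], [16] or curvature of the set of strategies [13]. The third is to restrict the sequence, by requiring that the leader seldom change [7], [9].

We ask a question suggested by the combination of Bayes responses and Markovian machines in [16]. The sequence that defeats order $k$ is designed for that order. *Can one sequence defeat all orders? If not, how many orders can it defeat?* To our knowledge this has not been considered before.

In Section II we show, for every bounded loss, that regret at order $k$ forces a proportional drop in the best attainable loss between order $k$ and an order exponential in $k$. The total drop is bounded. In Section III we deduce that some order $k\le K$ has regret $O(1/\log^*K)$, where $\log^*K$ is the least height of a tower of twos that reaches $K$. We also deduce that, on sequences with limiting word frequencies, the finite-state bound of [16] is attained as $k\to\infty$ without Assumption A. Section IV shows that the iterated logarithm is the true rate: explicit binary sequences defeat all orders up to a tower.

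The pairing of an increment argument with a matching tower is reminiscent of the regularity lemma for graphs [11]. Our upper bound uses the principle of [8], [16] that a Markovian machine can imitate a scheme which carries little information into a window. Cifuentes *et al.* [4] recently extended this principle to counter automata, a class that includes the binary majority predictors considered here. These works compare optimal machines and do not bound the regret of unperturbed play. Our lower bound builds on Levin's use of the Pascal matrix for normal numbers [15], as interpreted by Becher and Carton [1].

## II. Fixed Order

Let the alphabet $\boldsymbol X$ have $A\ge2$ letters and let $0\le l\le1$. The set of strategies may be infinite. Let $G\subset[0,1]^A$ be the closed convex hull of the loss vectors $l(b,\cdot)$, and let $d\le A$ be its affine dimension. We exclude the trivial case $d=0$. The Bayes envelope, extended to all $p\in\mathbb R^A$, is

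$$U(p)=\min_{g\in G}\langle g,p\rangle. \tag{1}$$

A minimizer is called a *leader* at $p$.

Fix $x^n=(x_1,\dots,x_n)$ and an order $k$. The *context* at time $t$ is $(x_{t-k},\dots,x_{t-1})$, where letters with nonpositive index are a blank outside $\boldsymbol X$. Let $N_t\in\mathbb R^A$ count the letters $x_\tau$, $\tau<t$, that occurred in the same context as $x_t$. The scheme plays a leader $g_t$ at $N_t$.

Ties may be broken in any manner, even with knowledge of the whole sequence. Random tie-breaking is included, with $g_t$ denoting the expected loss vector.

Let $e_x$ be the unit vector of the letter $x$, and put $\Delta_t=U(N_t+e_{x_t})-U(N_t)$. Define

$$\hat u_k=\frac1n\sum_{t=1}^n g_t(x_t),\qquad u_k=\frac1n\sum_{t=1}^n\Delta_t,\qquad R_k=\hat u_k-u_k. \tag{2}$$

The second sum telescopes within each context. Thus $u_k$ is the loss of the best Markovian machine of order $k$ chosen in hindsight, and it is nonincreasing in $k$. Since $g_t(x_t)\ge\Delta_t$, the regret $R_k$ is nonnegative.

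*Theorem 1:* There is a constant $C\ge1$, depending only on $A$, with the following property. Let $k\ge0$, $0<\epsilon\le1/2$, and $K\ge(A^k/\epsilon)^C$. Then for all $n\ge n_0(A,k,\epsilon)$ and every $x^n$,

$$R_k\le\kappa\,(u_k-u_K)+\epsilon,\qquad\text{where }\kappa=Ad. \tag{3}$$

The proof is deferred to the Appendix. Its idea is that exponential weighting, which has vanishing regret, is a mixture of a leader, with weight $1/(d+1)$, and another strategy in $G$. If the leader does worse than $u_k$, this partner must do better. The main work is to show that a machine of bounded order can collect the partner's gain, although the leader depends on unbounded counts and may take infinitely many values.

In *binary prediction*, the strategy is a guess of the next bit and the loss is the error indicator. Here $A=2$, $d=1$, and $U(p)=\min(p_0,p_1)$. Call $t$ a *tie* if the two counts in $N_t$ agree. At a tie $\Delta_t=0$, and at all other times $g_t(x_t)=\Delta_t$. Therefore

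$$nR_k=\text{the expected number of errors made at ties}. \tag{4}$$

Breaking ties by a fair coin gives exactly half the regret of the least favorable rule. Applying Theorem 1 to the latter, we see that (3) holds with $\kappa=1$ for the fair coin. We use this value of $\kappa$ in that case.

## III. Choice of the Order

Let $u^{(M)}$ be the least average loss of an $M$-state machine on $x^n$. For a given way of breaking ties, define

$$\rho(K)=\limsup_{n\to\infty}\ \max_{x^n}\ \min_{0\le k\le K}R_k,$$

$$\sigma_M(K)=\limsup_{n\to\infty}\ \max_{x^n}\ \min_{0\le k\le K}\big(\hat u_k-u^{(M)}\big).$$

These are the largest margins by which one sequence can defeat all orders up to $K$. The first compares each order with its own optimum, and the second compares all orders with a common competitor.

We shall use the following form of [16, Theorem 2], which is also recovered in the Appendix:

$$u_L\le u^{(M)}+\sqrt{\frac{\ln M}{2L}}+O(L/n). \tag{5}$$

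Let $\bar U\le1$ be the maximum of $U$ over probability vectors.

*Theorem 2:* For every loss as above and every fixed $M$, as $K\to\infty$,

$$\rho(K)\le\frac{\kappa\bar U+o(1)}{\log^*K},\qquad 
\sigma_M(K)\le\Big(1+\frac1\kappa\Big)^{-(1-o(1))\log^*K}. \tag{6}$$

*Proof of Theorem 2:* Given $\epsilon$ and $k_0\ge1$, put $k_{i+1}=\lceil(A^{k_i}/\epsilon)^C\rceil$. Let $\beta=1+C\log_2(A/\epsilon)$ and $y_i=2\beta k_i\ge4$. Then $y_{i+1}\le y_i2^{y_i/2}\le2^{y_i}$, so

$$\log^*k_H\le H+\log^*(2\beta k_0). \tag{7}$$

For both choices of parameters below, the last term is $O(\log^*H)$. We can therefore take $H=(1-o(1))\log^*K$ with $k_H\le K$.

First let $k_0=1$ and $\epsilon=H^{-2}$. Summing (3) over consecutive pairs $k_i,k_{i+1}$ gives, for large $n$,

$$\sum_{i=0}^{H-1}R_{k_i}\le\kappa\bar U+\frac1H. \tag{8}$$

This proves the first bound.

Next let $\epsilon=2(1+1/\kappa)^{-H}$ and $k_0=1+\lceil\epsilon^{-2}\ln M\rceil$. By (5), $u_{k_0}\le u^{(M)}+\epsilon$ for large $n$. Suppose that $\hat u_{k_i}-u^{(M)}>3\epsilon$ for every $i<H$, and put $D_i=u_{k_0}-u_{k_i}\in[0,1]$. Then

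$$2\epsilon+D_i<R_{k_i}\le\kappa(D_{i+1}-D_i)+\epsilon.$$

Hence $D_{i+1}+\epsilon\ge(1+1/\kappa)(D_i+\epsilon)$, and so $D_H+\epsilon\ge2$. This is impossible, and therefore $\sigma_M(K)\le3\epsilon$. □

The orders in (8) depend on neither the sequence nor the loss. An observer who draws one of them uniformly at the outset, and then plays against the past without perturbation, has expected regret $O(1/H)$ on every sufficiently long sequence fixed in advance.

For an infinite sequence $\boldsymbol x$, the finite-state bound of [16] is $u_\infty(\boldsymbol x)=\lim_M\limsup_n u^{(M)}$.

*Theorem 3:* If every finite word has a limiting frequency in $\boldsymbol x$, then

$$\lim_{k\to\infty}\limsup_{n\to\infty}\hat u_k=u_\infty(\boldsymbol x). \tag{9}$$

*Proof of Theorem 3:* By continuity and homogeneity of $U$, the limits $v_k=\lim_nu_k$ exist. They decrease to a limit $v$. Markovian machines are FSMs, so (5) gives $v=u_\infty(\boldsymbol x)$. By Theorem 1,

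$$v_k\le\limsup_n\hat u_k\le v_k+\kappa(v_k-v).$$

Now let $k\to\infty$. □

Some hypothesis on $\boldsymbol x$ is needed here. Consider binary prediction with a fair coin. On successive segments of rapidly growing length, let the sequence contradict the predictor of order $k$ whenever there is no tie, with each $k$ chosen infinitely often. Two successive visits to a context cannot both be ties. Thus $\limsup_n\hat u_k\ge3/4$ for every $k$, whereas $u_\infty(\boldsymbol x)\le1/2$.

## IV. Binary Prediction

The iterated logarithm in Theorem 2 comes from repeated use of the exponential in Theorem 1. The next result shows that it cannot be avoided.

*Theorem 4:* In binary prediction, let ties be broken by guessing 1 with any fixed probability $\pi\in[0,1]$. Then

$$\rho(K)\ge\frac{1/4-o(1)}{\log^*K}. \tag{10}$$

Moreover, there are absolute constants $c>0$ and $M_0$ such that, for all $M\ge M_0$ and $K\ge2$,

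$$\sigma_M(K)\ge c\,4^{-\log^*K}. \tag{11}$$

The proof is given in the Appendix. For the fair coin, $\kappa=1$ and $\bar U=1/2$, so Theorems 2 and 4 together give

$$\frac{1/4-o(1)}{\log^*K}\le\rho(K)\le\frac{1/2+o(1)}{\log^*K}.$$

The least $K$ with $\rho(K)\le\epsilon$ is thus a tower of twos whose height lies between $(1/4-o(1))/\epsilon$ and $(1/2+o(1))/\epsilon$. For fixed $M\ge M_0$, the corresponding height for $\sigma_M$ lies between $(1/2-o(1))\log_2(1/\epsilon)$ and $(1+o(1))\log_2(1/\epsilon)$. We have not determined the exact constants.

By (4), a sequence defeats an order by producing frequent ties. Devoting a separate segment to each order would give a margin of only about $1/K$. We need one segment to defeat an exponentially long range of orders.

The Pascal matrix produces blocks in which, at a fixed position and for all these orders at once, the visits to a context come in pairs with opposite outcomes. The predictor, however, pools visits from different positions, which spoils the pairing. We therefore insert sparse addresses that make each context reveal its position. The addresses also keep earlier segments from disturbing the counts.

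## Appendix

The proof of Theorem 1 uses three lemmas. For $\eta>0$ and $p\in\mathbb R^A$, let $q(p)$ be the mean of the distribution on $G$ with density proportional to $e^{-\eta\langle g,p\rangle}$, relative to $d$-dimensional volume. For $p=0$, the first lemma is the classical Minkowski–Radon inequality for the centroid.

*Lemma 1:* If $g$ is a leader at $p$, then its *partner* $h=q(p)+(q(p)-g)/d$ belongs to $G$.

*Proof:* Use polar coordinates about $g$. Write a point drawn from the above distribution as $g+r(b-g)$, where $b$ is the far endpoint of the segment of $G$ in its direction. Given $b$, the density of $r\in[0,1]$ is proportional to

$$r^{d-1}e^{-\eta r\langle b-g,p\rangle}.$$

The exponential factor is nonincreasing because $g$ is a leader. Hence $E[r\mid b]\le d/(d+1)$, and $\lambda(b)=(1+1/d)E[r\mid b]$ lies in $[0,1]$. Thus $h=E[g+\lambda(b)(b-g)]$ is an average of points of $G$. □

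The second lemma will imply that, along a path of length $L$, the Bayes envelope is approximated by $o(L)$ strategies. Here $|\cdot|$ is the Euclidean norm.

*Lemma 2:* For every dimension $D$ there is a constant $c_D$ with the following property. Let $s\ge2$, and let $p_1,\dots,p_m,g_1,\dots,g_m\in\mathbb R^D$ satisfy

$$|g_i|\le1,\qquad\langle g_i-g_j,p_i-p_j\rangle\ge1\quad(i\ne j),\qquad\sum_{i<m}|p_{i+1}-p_i|\le sm.$$

Then $m\le s^{c_D}$.

*Proof:* We use induction on $D$. For $D=0$ we have $m\le1$. For $D\ge1$, put

$$\ell=\lfloor(8s)^{c_{D-1}}\rfloor+1,\qquad\Lambda=4s\ell,\qquad\tau=\frac1{8D\Lambda}.$$

We may assume $m\ge2\ell$. Form $\lfloor m/\ell\rfloor\ge m/(2\ell)$ disjoint groups of $\ell$ consecutive indices. Call a group *short* if the path through its points $p_i$ has length at most $\Lambda$. At most $sm/\Lambda=m/(4\ell)$ groups are not short, so at least $m/(4\ell)$ are short.

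In a short group, the convex hull of the $g_i$ has width greater than $1/(2\Lambda)$ in every direction. Otherwise, project all its vectors orthogonally to an offending direction. Each inner product in the hypothesis changes by at most $1/2$. After doubling the projected $p_i$, the group satisfies the hypotheses in dimension $D-1$ with parameter $8s$. This contradicts the choice of $\ell$.

By John's theorem [14], a convex body in $\mathbb R^D$ contains an ellipsoid whose dilation by $D$ about its center contains the body. The hull of a short group therefore contains a ball of radius $2\tau$. Fix a $\tau$-net of the unit ball with at most $(3/\tau)^D$ points. Assign to each short group a net point $z$ such that its hull contains the ball of radius $\tau$ about $z$.

Consider two groups assigned to the same $z$, with first points $p$ and $p'$. Put $\theta=(p-p')/|p-p'|$. There are an index $i$ in the first group and an index $j$ in the second with $\langle g_i-z,\theta\rangle\le-\tau$ and $\langle g_j-z,\theta\rangle\ge\tau$. Then

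$$1\le\langle g_i-g_j,p_i-p_j\rangle\le-2\tau|p-p'|+4\Lambda,$$

so $|p-p'|\le2\Lambda/\tau$. The hypotheses also force all the $p_i$ to be at least $1/2$ apart. By comparison of volumes, at most $(1+8\Lambda/\tau)^D$ groups are assigned to $z$. Consequently

$$m\le4\ell\,(3/\tau)^D(1+8\Lambda/\tau)^D.$$

The right side is bounded by a polynomial in $s$, and hence by a fixed power of $s\ge2$. □

Suppose that the first two hypotheses hold and the total path length is at most $T$, where $T\ge1$. With $\gamma=1/(c_D+1)$, we obtain

$$m\le2^{c_D}T^{1-\gamma}. \tag{A.1}$$

Indeed, either $m\le T^{1-\gamma}$, or the lemma applies with $s=2T^\gamma$.

The third lemma is a version of the imitation principle of [4], [8], [16]. A *window* is a set of times $\{s,\dots,s+L-1\}$ with $k<s\le n-L+1$. A *rule* maps words of lengths $k,\dots,k+L-1$ into $G$. At time $t$ of the window, it plays its value at $(x_{s-k},\dots,x_{t-1})$.

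*Lemma 3:* Fix a family of $\Gamma$ rules and numbers $a_1,\dots,a_n\in[-9,9]$. Suppose that in every window some rule of the family has total loss at most the sum of the $a_t$ over that window. Then

$$u_{k+L}\le\frac1n\sum_{t=1}^na_t+\sqrt{\frac{\ln\Gamma}{2L}}+O\Big(\frac{k+L}n\Big).$$

*Proof:* The exponentially weighted average of the family is itself a rule. Its loss in any window exceeds that of the best member by at most $\sqrt{(L/2)\ln\Gamma}$ [3, Theorem 2.2].

Sum its loss over all windows. For each fixed offset $j<L$, its decisions at the times $s+j$ are those of one Markovian strategy of order $k+j$, used at all but at most $k+L$ times. The sum is therefore at least $L(nu_{k+L}-k-L)$. It is also at most

$$L\sum_ta_t+9L(k+L)+n\sqrt{(L/2)\ln\Gamma}.$$

Divide by $nL$. □

To obtain (5), take $k=0$, let the rules be an $M$-state machine started from each of its states, and let $a_t$ be the actual loss of that machine.

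*Proof of Theorem 1:* Put $\delta=\epsilon/(8A^2)$ and $\eta=n^{-1/2}$. The window length $L$ will be chosen independently of $n$. Implied constants depend only on $A$, and terms $o(1)$ vanish as $n\to\infty$, uniformly in the sequence and the loss.

*Step 1: The mixture has vanishing regret.* This is the standard argument for continuous mixtures [2], [6]. Let $Z(p)$ be the average of $e^{-\eta\langle g,p\rangle}$ over $G$. Hoeffding's lemma gives

$$\ln\frac{Z(N_t+e_{x_t})}{Z(N_t)}\le-\eta\,q(N_t)(x_t)+\frac{\eta^2}8.$$

Let $N$ be the final count vector of a context, and let $g^*$ be a leader at $N$. The set $(1-1/n)g^*+G/n$ has relative volume $n^{-d}$, and $\langle g,N\rangle\le U(N)+1$ on it. Thus $Z(N)\ge n^{-d}e^{-\eta(U(N)+1)}$. Summing over time and over the at most $A^k+k$ contexts, we get

$$\frac1n\sum_tq(N_t)(x_t)\le u_k+o(1). \tag{A.2}$$

*Step 2: A short list of leaders.* Fix a window and a context visited in it. The *test points* are the vectors $N_t-\delta e_z$, where $t$ runs through these visits and $z\in\boldsymbol X$. Scan them in order of $t$, starting with an empty list. If at a test point $p$ no listed vector $g$ satisfies $\langle g,p\rangle\le U(p)+\delta^2$, add to the list a leader at $p$ together with its partner.

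Let $g_i$ be the vector listed at $p_i$. For $i<j$ we have $\langle g_i-g_j,p_j\rangle>\delta^2$ and $\langle g_j-g_i,p_i\rangle\ge0$. Hence

$$\langle g_i-g_j,p_j-p_i\rangle>\delta^2.$$

The path through all test points has length at most $3AL$. Apply (A.1), in dimension $A$, to $g_i/\sqrt A$ and $-\sqrt A\,p_i/\delta^2$. The list has $O((L/\delta^2)^{1-\gamma})$ entries.

*Step 3: A small family of rules.* Let $N^\circ$ be the count vector at the first visit in the window. Every test point has the form $p=N^\circ+v$ with $\|v\|_1\le L$. For a listed $g$,

$$\langle g,p\rangle-U(N^\circ)=\omega(g)+\langle g,v\rangle,\qquad \omega(g)=\langle g,N^\circ\rangle-U(N^\circ). \tag{A.3}$$

Here $0\le\omega(g)\le L$. Indeed, if $g$ was listed at $N^\circ+v'$ and $g^\circ$ is a leader at $N^\circ$, then $\omega(g)\le\langle g^\circ-g,v'\rangle$.

Round $\omega(g)$ to the nearest multiple of $\delta^2$, and each coordinate of $g$ to the nearest multiple of $\delta^2/L$. This changes $\omega(g)+\langle g,v\rangle$ by at most $\delta^2$. Replace each partner by a nearest point of a fixed $\delta$-net of $G$ in the maximum norm, of size $O(\delta^{-A})$.

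The rounded lists of all contexts define a rule. At time $t$, it computes $N_t-N^\circ$ from the letters in the window. For each $z$, it selects the entry with the least rounded value of (A.3) at $N_t-\delta e_z$. It then plays the average of the $A$ rounded partners. In a context with an empty list it plays a fixed vector.

The number $\Gamma$ of possible rules satisfies

$$\ln\Gamma=O\big(A^k(L/\delta^2)^{1-\gamma}\ln(L/\delta)\big). \tag{A.4}$$

*Step 4: The loss of the rule in its own window.* Let $\tilde g_z$ be the unrounded vector of the entry selected for $z$ at time $t$. It is within $3\delta^2$ of optimal at $N_t-\delta e_z$, while $g_t$ is optimal at $N_t$. Thus

$$0\le\langle\tilde g_z-g_t,N_t\rangle\le\delta\big(\tilde g_z(z)-g_t(z)\big)+3\delta^2.$$

This has two consequences. First, $\tilde g_z(z)\ge g_t(z)-3\delta$. Second, $\langle\tilde g_z,N_t\rangle\le U(N_t)+4\delta$, so that

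$$\tilde g_z(x_t)\ge U(N_t+e_{x_t})-\langle\tilde g_z,N_t\rangle\ge\Delta_t-4\delta.$$

Using the first for $z=x_t$ and the second for the other letters, we find

$$\frac1A\sum_z\tilde g_z(x_t)\ge\Delta_t+\frac{g_t(x_t)-\Delta_t}A-4\delta.$$

Each partner was formed at a point $p$ with $\|p-N_t\|_1\le L$. The ratio of the densities defining $q(p)$ and $q(N_t)$ lies between $e^{-2\eta L}$ and $e^{2\eta L}$, so these means differ by $o(1)$. For large $n$, the loss of the rule at time $t$ is therefore at most

$$a_t=\Big(1+\frac1d\Big)q(N_t)(x_t)-\frac1d\Big(\Delta_t+\frac{g_t(x_t)-\Delta_t}A\Big)+6\delta.$$

These numbers lie in $[-9,9]$ and do not depend on the window. Lemma 3 and (A.2) give

$$u_{k+L}\le u_k-\frac{R_k}{Ad}+6\delta+\sqrt{\frac{\ln\Gamma}{2L}}+o(1).$$

Take $L=\lceil(A^k/\epsilon)^{C'}\rceil$. Since $A^k/\epsilon\ge2$, (A.4) shows that the square root is at most $\delta$ when $C'$ is large enough in terms of $A$. For large $n$ the last term is also at most $\delta$. Finally, $8Ad\delta\le\epsilon$ and $k+L\le(A^k/\epsilon)^{C'+2}$. Monotonicity of $u_K$ now gives (3) with $C=C'+2$. □

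*Proof of Theorem 4:* Exchanging the two letters if necessary, assume $\pi\le1/2$.

*Step 1: A word for an exponential range of orders.* Fix $r\ge100$. A *cell* is a 0 followed by $r$ bits. A *frame* consists of the marker $01^{r+1}$, one address cell, and $r$ data cells. Its length is

$$F(r)=r^2+3r+3.$$

A *block* consists of $2^r$ frames whose address cells contain $0,\dots,2^r-1$ in binary. It has $P=2^rr^2$ data bits. For $0\le v<2^P$, write $v=\sum_cv_c2^c$ in binary. Block number $v$ has the data bits

$$y_i(v)=\sum_cv_c\binom ic\pmod2,\qquad0\le i<P.$$

Let $W(r)$ be the concatenation of these blocks in increasing order of $v$.

For all $i_0,j\ge0$, the matrix $\big[\binom{i_0+a}c\big]_{a,c=0}^j$ has determinant 1. Indeed, successive row differences turn it into the unit triangular matrix $\big[\binom{i_0}{c-a}\big]$. Hence, when the higher digits of $v$ are fixed, its lowest $j+1$ digits correspond bijectively to any $j+1$ consecutive data bits. This is the property used in [1], [15].

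Call a data position of the block *good* if at least $2^r$ letters of the block precede it. The good positions form a fraction at least $(r^2-1)/F(r)\ge1-3/r$ of the block.

Fix a good position and an order $k\le2^r$. Its context lies inside the block and consists of fixed letters and some number $j<P$ of data bits. Divide the blocks into consecutive groups of $2^{j+1}$. Each value of the $j$ context bits occurs once in each half of a group. Each value of these bits together with the next bit occurs once in the whole group. Therefore:

(i) *The visits to each context at this position form consecutive pairs with opposite outcomes.*

If also $k\ge2F(r)$, the context contains a complete frame, and so $j\ge1$. Changing $v_0$ complements all data bits and preserves the half of the group. Therefore:

(ii) *Exactly half of the first visits of these pairs have outcome 1.*

*Step 2: A word for the small orders.* Fix $J\ge2$. For $1\le i<2^{J-1}$, let $\nu_i$ be the exponent of 2 in $i$. For $i=2^{J-1}$, let $\nu_i=J$. Let $W_0$ be the concatenation of the words $0^{\nu_i}1$ in increasing order of $i$. It has length $2^J$, it begins and ends with 1, and its repetitions contain no three consecutive ones.

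Put $T_j=\#\{i:\nu_i\ge j\}$. Then $T_j=2^{J-1-j}$ for $j<J$, and $T_J=1$. Let $0\le k\le J-2$. In each copy of $W_0$, the context $0^k$ is followed $T_k$ times by 1 and $\sum_{j>k}T_j=T_k$ times by 0. Its first visit in the copy, at $i=2^k$, is followed by 1.

If the sequence starts with repetitions of $W_0$, that first visit is a tie in every copy. By (4), each copy contributes at least $1-\pi\ge1/2$ to $nR_k$.

*Step 3: Concatenation.* Fix an even $r_1\ge100$, and set

$$r_{h+1}=2^{r_h/2-1},\qquad J=2F(r_1)+1,\qquad H=\log^*K.$$

Then $2F(r_{h+1})\le4r_{h+1}^2=2^{r_h}$ and $r_{h+1}/4\ge2^{r_h/4}$. Consequently the intervals

$$I_h=[\,2F(r_h),\,2^{r_h}\,],\qquad1\le h\le H,$$

cover all orders from $2F(r_1)$ to $K$.

Put $W_h=W(r_h)$ for $h\ge1$, and choose positive weights $w_0,\dots,w_H$ with sum 1. Let $x^n$ consist of segments $h=0,\dots,H$, in this order, where segment $h$ is $\lfloor w_hn/|W_h|\rfloor$ copies of $W_h$. Fill the remaining positions, whose number is bounded in $n$, arbitrarily.

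Let $k\in I_h$, and consider a context at a good position of segment $h$. It contains a marker and the following address. Up to the end of segment $h$, the only runs of $r_h+1$ ones are the markers of that segment. Every earlier occurrence of this context therefore lies in segment $h$, and the address places it at the same position of its block.

By (i), the first visit of every pair is then a tie. By (ii), the average error probability at these ties is $1/2$, whatever the value of $\pi$. As $n\to\infty$, (4) gives

$$R_k\ge\frac{w_h}4\Big(1-\frac3{r_h}\Big)-o(1),\qquad k\in I_h. \tag{A.5}$$

By (i), every fixed Markovian strategy of order $k\in I_h$ errs at half of the good positions of each segment $i\ge h$. Thus

$$u_k\ge\frac12\sum_{i=h}^Hw_i\Big(1-\frac3{r_i}\Big)-o(1),\qquad k\in I_h. \tag{A.6}$$

For the remaining orders, Step 2 gives

$$R_k\ge w_02^{-J-1}-o(1),\qquad k<2F(r_1). \tag{A.7}$$

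*Step 4: The weights.* For (10), take $w_0=H^{-1/2}$ and $w_h=(1-w_0)/H$ for $h\ge1$. By (A.5) and (A.7),

$$\liminf_{K\to\infty}\rho(K)\log^*K\ge\frac14\Big(1-\frac3{r_1}\Big).$$

Since $r_1$ can be arbitrarily large, (10) follows.

For (11), take $r_1=100$ and $w_h=4^hw_0$, so that $w_0\ge\frac34\,4^{-H}$. We have $\sum_{i<h}w_i\le w_h/3$. Since $r_{i+1}\ge8r_i$, we also have $\sum_{i\ge h}w_i/r_i\le2w_h/r_h$. Adding (A.5) and (A.6) yields, for $k\in I_h$,

$$\hat u_k-\frac12\ \ge\ w_h\Big(\frac14-\frac16-\frac3{4r_h}-\frac3{r_h}\Big)-o(1)\ \ge\ \frac{w_0}{24}-o(1).$$

A constant guess shows that $u^{(M)}\le1/2$, so the same lower bound holds for $\hat u_k-u^{(M)}$.

For $k<2F(r_1)$, a Markovian machine of order $k$ has at most $M_0=2^{2F(100)}$ states, including the contexts with blanks. If $M\ge M_0$, then $\hat u_k-u^{(M)}\ge R_k$, and (A.7) applies. This proves (11) with $c=2^{-J-2}$. □

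## References

[1] V. Becher and O. Carton, "Normal numbers and nested perfect necklaces," *J. Complexity*, vol. 54, 2019; arXiv:1805.03713.

[2] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, pp. 193–205, 1999.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[4] S. Cifuentes, S. Figueira, A. Bendersky, and M. Moroni, "Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences," arXiv:2612.03834, 2026.

[5] T. M. Cover, "Behavior of sequential predictors of binary sequences," in *Trans. 4th Prague Conf. Information Theory, Statistical Decision Functions, Random Processes*, 1965, pp. 263–272.

[6] T. M. Cover, "Universal portfolios," *Math. Finance*, vol. 1, pp. 1–29, 1991.

[7] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *J. Mach. Learn. Res.*, vol. 15, pp. 1281–1316, 2014.

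[8] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

[9] D. Fudenberg and D. K. Levine, "Consistency and cautious fictitious play," *J. Econ. Dynam. Control*, vol. 19, pp. 1065–1089, 1995.

[10] D. C. Gilliland, "Asymptotic risk stability resulting from play against the past in a sequence of decision problems," *IEEE Trans. Inform. Theory*, vol. IT-18, pp. 614–617, 1972.

[11] W. T. Gowers, "Lower bounds of tower type for Szemerédi's uniformity lemma," *Geom. Funct. Anal.*, vol. 7, pp. 322–337, 1997.

[12] J. F. Hannan, "Approximation to Bayes risk in repeated play," in *Contributions to the Theory of Games*, vol. III. Princeton, NJ: Princeton Univ. Press, 1957, pp. 97–139.

[13] R. Huang, T. Lattimore, A. György, and C. Szepesvári, "Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities," *J. Mach. Learn. Res.*, vol. 18, pp. 1–31, 2017.

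[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. New York: Interscience, 1948, pp. 187–204.

[15] M. B. Levin, "On the discrepancy estimate of normal numbers," *Acta Arith.*, vol. 88, pp. 99–111, 1999.

[16] N. Merhav and M. Feder, "Universal schemes for sequential decision from individual data sequences," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1280–1292, 1993.
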